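# On the linear relaxation of the $p$-center problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use the standard linear relaxation of the $p$-median problem, on a bipartite graph of customers and facilities, with the bottleneck objective. We characterize the subgraph-closed classes in which the resulting bound can always be attained with a bounded number of extra facilities. The proof shows that if a bipartite graph has at most $k$ disjoint $g$-odd cycles, then after removing $O(k\log(k+2))$ nodes the facility location polytope of every subgraph is half-integral. This order of magnitude is best possible. For fixed $k$ we also obtain polynomial algorithms for the $p$-center and uncapacitated facility location problems in these graphs.

*Keywords:* $p$-center problem; uncapacitated facility location problem; set covering; odd cycle

## 1. Introduction

In the $p$-center problem we open $p$ facilities and assign each customer to one of them so that the largest assignment cost is minimum. Its feasible solutions are those of the $p$-median problem, so the two problems can share a linear relaxation.

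Let $G=(V_1\cup V_2,A)$ be a bipartite graph with customers $V_1$, facilities $V_2$ and arcs $A\subseteq V_1\times V_2$. Denote by $\Pi_p(G)$ the polytope given by

$$\sum_{v\in V_2}y(v)=p, \tag{1}$$

$$\sum_{v:(u,v)\in A}x(u,v)=1\quad\forall u\in V_1, \tag{2}$$

$$0\le x(u,v)\le y(v)\quad\forall (u,v)\in A, \tag{3}$$

$$0\le y(v)\le1\quad\forall v\in V_2, \tag{4}$$

and by $\Pi(G)$ the polytope given by (2)–(4). Minimizing a linear function over the integer points of $\Pi(G)$ is the uncapacitated facility location problem (UFLP). It includes weighted set covering.

Let $G_t$ consist of all the nodes and the arcs of cost at most $t$. The least $t$ with $\Pi_p(G_t)\neq\emptyset$ is the usual lower bound for the $p$-center problem [1,2]. Chekuri and Gupta [3] proved that it is exact for perturbation resilient metrics. We are interested in conditions on the graph.

Baïou and Barahona [4] determined the graphs for which $\Pi_p(G)$ is integral for every $p$, and did the same for general digraphs. Their obstructions involve *$g$-odd cycles*, which in a bipartite graph are the cycles of length $2$ modulo $4$. The bottleneck objective needs much less than integrality, because a single integer point is enough. This suggests the following question: *when does $\Pi_p(G)\ne\emptyset$ guarantee a solution with $p+O(1)$ facilities?*

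Some cases are understood. If there is no $g$-odd cycle, then $\Pi(G)$ is integral [5], and the structure of $G$ was described by Yannakakis [6] and by Conforti and Rao [7]. If every customer has two arcs, we have a vertex cover problem. Its integer rounding properties were studied by Tipnis and Trotter [8], and a theorem of Reed [9] answers our question in this case. Also in this case, Fiorini et al. [10] gave a polynomial algorithm when the number of disjoint odd cycles is bounded. We know of no such results for customers of arbitrary degree.

*Our main contributions.* A *cover* is a set of facilities that contains a neighbor of every customer. Let $\tau(G)$ be the minimum size of a cover, and let $\tau^*(G)$ be the minimum of $y(V_2)$ over $\Pi(G)$. For an integer $p\le|V_2|$, the polytope $\Pi_p(G)$ is nonempty if and only if $p\ge\tau^*(G)$. It has an integer point if and only if $p\ge\tau(G)$.

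From now on, customers with no arc are discarded when we speak of the covers or the polytope of a subgraph. A graph is *binary* if each customer has exactly two arcs. We use three parameters.

- $\gamma(G)$ is the maximum of $\tau-\tau^*$ over all subgraphs of $G$.
- $\gamma_2(G)$ is the same maximum over the binary subgraphs.
- $\nu(G)$ is the maximum number of node-disjoint $g$-odd cycles.

Whatever the costs, the lower bound above is attained with at most $p+\gamma(G)$ facilities. Our first result says that the vertex cover instances contained in $G$ determine $\gamma(G)$ up to a logarithmic factor.

**Theorem 1.** *There is an absolute constant $\alpha$ such that every bipartite graph satisfies*

$$\gamma_2\le\gamma\le\gamma_2+\alpha\,\nu\log(\nu+2)\qquad\text{and}\qquad \nu\le2\gamma_2 .$$

**Corollary 2.** *Let $\mathcal G$ be a class of bipartite graphs closed under taking subgraphs. Then $\tau-\tau^*$ is bounded on $\mathcal G$ if and only if there is a number $s$ such that, in every binary member of $\mathcal G$, some set of at most $s$ facilities meets all $g$-odd cycles.*

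The word "binary" cannot be dropped. There are graphs, the Escher walls [9], that have no two disjoint odd cycles although arbitrarily many nodes are needed to meet all their odd cycles. Regard their nodes as customers and their edges as facilities. Binary subgraphs then have maximum degree two, so $\gamma_2=\frac12$ and $\gamma$ is bounded. Thus we cannot hope to destroy all $g$-odd cycles. We aim instead at the following structure.

**Definition 3.** A connected bipartite graph $G$ is *basic* if there is a set $K$, possibly empty, with $K\subseteq V_1$ or $K\subseteq V_2$, such that every component $U$ of $G-K$ satisfies the following.

- (B1) $U$ contains no $g$-odd cycle.
- (B2) At most two arcs join $U$ to $K$.
- (B3) If there are two such arcs, all routes through $U$ have the same length modulo $4$. A *route* consists of these two arcs and a path in $U$ between their ends.

Routes have even length. We call $U$ *odd* or *even* according as this length is $2$ or $0$ modulo $4$.

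**Theorem 4.** *Every bipartite graph $G$ has a set $X$ of at most $\alpha\,\nu\log(\nu+2)$ nodes such that all components of $G-X$ are basic. For every subgraph $G'$ of $G-X$, the extreme points of $\Pi(G')$ are half-integral.*

**Theorem 5.** *For each fixed $k$, the UFLP and the $p$-center problem can be solved in polynomial time in bipartite graphs with $\nu\le k$.*

Theorem 5 extends the algorithm of [10], which we use as a subroutine, from graphs to arbitrary set systems. Subdeterminants are not bounded here. For instance, the sets $\{0,1\},\dots,\{0,q\},\{1,\dots,q\}$ give $\nu=1$ and determinant $\pm q$.

*Sketch of the proof.* We measure a graph by the rank of the intersection form on its binary cycle space. Graphs of rank zero are close to basic. A subgraph of bounded degree and large rank contains many disjoint $g$-odd cycles. If there is no such subgraph, removing a few nodes makes the rank small. An identity for the Laplacian modulo $2$ then shows that removing a few arcs makes the rank zero. $\square$

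Section 2 introduces the rank. Graphs of rank zero are treated in Section 3 and graphs of positive rank in Section 4. Section 5 proves Theorems 1 and 4 and Corollary 2. Section 6 gives the algorithm, and Section 7 lists what remains open.

## 2. Preliminaries

Directions of arcs are ignored in paths, cycles and cuts. For a node set $U$, we write $\delta(U)$ for the set of arcs with exactly one end in $U$. Logarithms are in base $2$. We rely on three known theorems.

**Theorem 6** ([5]). *If $G$ has no $g$-odd cycle, then $\Pi(G)$ is integral.*

**Theorem 7** ([9]). *There is a function $f$ with the following property. If every subgraph $H$ of a graph $F$ has a stable set of size at least $(|V(H)|-q)/2$, then $F$ can be made bipartite by removing at most $f(q)$ nodes.*

**Theorem 8** ([10]). *For fixed $k$, a maximum weight stable set can be found in polynomial time in graphs with at most $k$ node-disjoint odd cycles.*

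An arc set is *Eulerian* if it has even degree at every node. The Eulerian sets form a vector space $\mathcal C(G)$ over $GF(2)$. It is spanned by the cycles, and its orthogonal complement consists of the cuts. We give it the bilinear form

$$\langle Q,R\rangle=|Q\cap R| \bmod 2 .$$

The *rank* $\rho(G)$ is the rank of this form. The radical of the form consists of the Eulerian cuts, which are the bicycles of Rosenstiehl and Read [11]. The rank is additive over components and does not increase in a subgraph. Restricting the form to a subspace of codimension $d$ lowers its rank by at most $2d$.

**Observation 9.** *If $Q,R\in\mathcal C(G)$ and $\langle Q,R\rangle=1$, then $Q\cup R$ contains a $g$-odd cycle.*

Indeed, $|Q|$ and $|R|$ are even, and $|Q\triangle R|\equiv|Q|+|R|+2\pmod4$. So one of these three sets has size $2$ modulo $4$, and it is an arc-disjoint union of cycles.

**Lemma 10.** *A graph of rank $r$ has a subgraph $H$ with $\rho(H)=\dim\mathcal C(H)=r$ and at most $2r$ nodes of degree at least three.*

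**Proof.** Take a minimal subgraph $H$ of rank $r$. Suppose that an element $R$ of the radical contains an arc $e$. Then $\mathcal C(H)$ is spanned by $\mathcal C(H-e)$ and $R$, so $\rho(H-e)=r$, a contradiction. Hence the form is nondegenerate. By minimality all degrees are at least two, and

$$\sum_v(\deg v-2)=2(|A(H)|-|V(H)|)\le2r.\qquad\square$$

We call $H$ a *frame*, and its nodes of degree at least three its *branch nodes*. Our use of frames is modeled on Simonovits' proof [12] of the Erdős–Pósa theorem, with the rank in place of the number of cycles.

## 3. Graphs of rank zero

**Lemma 11.** *Let $G$ be connected with $\rho(G)=0$. Assume that*

*(i) $G$ has a $g$-odd cycle, but no arc lies on all $g$-odd cycles, and*

*(ii) no cut with at most two arcs has a $g$-odd cycle on each side.*

*Then $G$ is basic.*

**Proof.** Call a node set $U$ a *piece* if $|\delta(U)|\le2$ and $G[U]$ has no $g$-odd cycle.

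*Claim.* If $U$ and $U'$ are pieces and $G[U\cup U']$ is connected, then $U\cup U'$ is a piece.

We have $|\delta(U\setminus U')|+|\delta(U'\setminus U)|\le|\delta(U)|+|\delta(U')|$, so one of the two differences is a piece. We may therefore assume that $U$ and $U'$ are disjoint and nonempty. An arc joins them, hence $|\delta(U\cup U')|\le2$.

Suppose that $U\cup U'$ is not a piece. By (ii) its complement is a piece, so the nodes are partitioned into at most three pieces. Shrinking them gives a connected multigraph of maximum degree at most two, which has at most one nonempty Eulerian set. Every $g$-odd cycle of $G$ yields such a set. So some arc lies on all $g$-odd cycles, contrary to (i). The claim follows.

Let $K$ be the set of nodes that belong to no piece. Each component of a piece is a piece. Thus each component of $G-K$ is a connected union of connected pieces, and by the claim it is a piece. This gives (B1) and (B2).

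By (ii), no cut with at most two arcs separates two nodes of $K$. So any two of them are joined by three arc-disjoint paths $P_1,P_2,P_3$. Since $\langle P_1\cup P_2,P_1\cup P_3\rangle=0$, the length of $P_1$ is even. Hence $K\subseteq V_1$ or $K\subseteq V_2$.

Finally, let $P$ and $P'$ be routes through a component $U$. Their ends in $K$ are equal or are joined by a path avoiding $U$, so $P$ extends outside $U$ to a cycle $C$. The set $Q=P\triangle P'$ is Eulerian and lies in $U$, so $|Q|\equiv0\pmod4$. From $\langle C,Q\rangle=0$ we see that $|P\setminus P'|$ is even. Then $|P\cap P'|$ is even too, and

$$|P|+|P'|=|Q|+2|P\cap P'|\equiv0\pmod 4.$$

As both lengths are even, (B3) holds. $\square$

**Lemma 12.** *If $\rho(G)=0$, one can find in polynomial time at most $3\nu(G)$ nodes whose removal leaves only basic components, together with their sets $K$.*

**Proof.** While a component has a cut violating (ii), delete the arcs of that cut. Each step increases the number of components that contain a $g$-odd cycle, so there are at most $\nu$ steps. Next, in each such component where an arc lies on all $g$-odd cycles, delete that arc.

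At most $3\nu$ arcs have been deleted. Every component now has no $g$-odd cycle or satisfies Lemma 11. Connected subgraphs of basic graphs are basic, so we may remove one end of each deleted arc instead.

In rank zero, the map $Q\mapsto|Q|/2\bmod2$ is linear on $\mathcal C(G)$. So a cycle basis tells us whether a subgraph has a $g$-odd cycle. The cuts with at most two arcs, and hence the pieces, can be enumerated. $\square$

The next proof uses the doubling idea of Nemhauser and Trotter [13].

**Lemma 13.** *If $G$ is basic, the extreme points of $\Pi(G)$ are half-integral.*

**Proof.** Take two copies of $G$. For each odd component $U$ of $G-K$, choose one arc between $U$ and $K$. Replace its two copies by the two corresponding arcs that go from one copy of $G$ to the other. Call the result $\tilde G$.

A cycle of $\tilde G$ either lies in a copy of some $U$ or is a concatenation of routes. In the second case it changes copy exactly once in each route through an odd component, and nowhere else. So it uses an even number of these routes. Hence $\tilde G$ has no $g$-odd cycle.

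Duplicating a point of $\Pi(G)$ gives a point of $\Pi(\tilde G)$, which by Theorem 6 is a convex combination of integer points. Averaging the two copies of each variable maps these to half-integral points of $\Pi(G)$. The original point is a convex combination of their images. $\square$

## 4. Graphs of positive rank

In this section we prove the following.

**Theorem 14.** *Every bipartite graph has a set of $O(\nu\log(\nu+2))$ nodes whose removal leaves rank zero.*

### 4.1. Subgraphs of bounded degree

**Lemma 15.** *A bipartite graph of maximum degree at most six and rank $r\ge1$ has $\Omega(r/\log(4r))$ node-disjoint $g$-odd cycles.*

**Proof.** Let $H$ be a frame and put $\ell=16\log(4r)$. The *weight* of a path or cycle is the number of branch nodes of $H$ on it.

*Claim.* Every subgraph $H'$ of $H$ with $\dim\mathcal C(H')\ge r/2$ has a cycle of weight at most $\ell$.

Repeatedly remove from $H'$ either a node of degree at most one, or a path of weight eight all of whose nodes currently have degree two. The first operation keeps the dimension of the cycle space. The second lowers it by at most one, and is used at most $2r/8$ times. So a nonempty graph remains.

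If a component of this graph is a cycle, its weight is at most seven. Otherwise, suppress the nodes of degree two. This gives a multigraph with minimum degree at least three and at most $2r$ nodes. It has a cycle with at most $2\log(2r)+2$ edges, and each edge accounts for weight at most eight. The claim follows.

Starting with $H$, pick a cycle as in the claim, delete one of its arcs, and repeat while the dimension is at least $r/2$. We obtain more than $r/2$ linearly independent cycles. A nondegenerate form in dimension $r$ cannot vanish on their span, so two of them have an odd intersection. By Observation 9, there is a $g$-odd cycle $C$ of weight at most $2\ell$.

An Eulerian set of $H$ avoids $V(C)$ if it avoids one arc of $C$ and all arcs at the branch nodes of $C$. These are at most $12\ell+1$ linear conditions. Therefore

$$\rho(H-V(C))\ge r-24\ell-2.$$

Repeating the argument while the rank is positive gives at least $r/(24\ell+2)$ disjoint $g$-odd cycles. $\square$

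**Lemma 16.** *Let $r$ be the largest rank of a subgraph of $G$ with maximum degree at most six. There is a set $Z$ of at most $2r$ nodes with $\rho(G-Z)\le r$.*

**Proof.** Let $H$ be a frame of such a subgraph of rank $r$, and let $Z$ be its set of branch nodes. The form is nondegenerate on $\mathcal C(H)$. So every $Q\in\mathcal C(G)$ can be written uniquely as $Q'+Q''$, with $Q'\in\mathcal C(H)$ and $Q''$ orthogonal to $\mathcal C(H)$.

Let $C$ and $D$ be cycles of $G-Z$. The graph $H\cup C\cup D$ has maximum degree at most six, so its rank is $r$. Its cycle space contains $\mathcal C(H)$, $C''$ and $D''$. This forces $\langle C'',D''\rangle=0$, that is, $\langle C,D\rangle=\langle C',D'\rangle$.

Since cycles span $\mathcal C(G-Z)$, the form on this space factors through the $r$-dimensional space $\mathcal C(H)$. $\square$

### 4.2. From small rank to rank zero

**Lemma 17.** *Every bipartite graph $G$ has a set of $O(\rho(G))$ arcs whose removal leaves rank zero.*

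**Proof.** We allow parallel arcs in this proof. Repeatedly contract a bridge, or both arcs of a cut of size two. The Eulerian sets of the new graph are the old ones with the contracted arcs omitted. Since an Eulerian set contains no bridge, and both or neither of the arcs of a cut of size two, all products $\langle Q,R\rangle$ are preserved. In particular, Eulerian sets keep even size, so the graph stays bipartite.

A set of arcs that makes the rank of the contracted graph zero does the same for $G$. Treating components separately, we may thus work with a $3$-edge-connected bipartite multigraph $J$. Let it have $n\ge2$ nodes, $m$ arcs and rank $\rho$.

*An identity for the rank.* Let $M$ be the node–arc incidence matrix over $GF(2)$, and put $L=MM^{\mathsf T}$. The cut $\delta(U)$ is Eulerian exactly when $L\chi^U=0$. So the radical has dimension $n-\operatorname{rk}L-1$, and

$$\rho=m-2n+2+\operatorname{rk}L. \tag{5}$$

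Let $T_1$ and $T_2$ be the sets of nodes of degree three on the two sides of $J$. Let $W$ be the set of nodes of degree at least five, and put $h=\sum_{v\in W}(\frac12\deg v-2)$. Then

$$m-2n=h-\tfrac12(|T_1|+|T_2|).$$

The principal submatrix of $L$ on $T_i$ is the identity. Let $L_i$ be its Schur complement:

$$L_i(u,v)=L(u,v)+\sum_{t\in T_i}L(u,t)L(t,v),\qquad u,v\notin T_i .$$

We have $\operatorname{rk}L=|T_i|+\operatorname{rk}L_i$. Averaging over $i=1,2$ in (5) gives

$$\rho=2+h+\tfrac12(\operatorname{rk}L_1+\operatorname{rk}L_2). \tag{6}$$

*Few nodes are exceptional.* By (6), at most $10h\le10\rho$ arcs meet $W$. Delete from $L_1$ and $L_2$ the rows and columns of $W$. Each remaining column has at most nine nonzero entries: the diagonal entry, and at most two for each arc at its node. Every nonzero row meets a column of a column basis in a nonzero entry. So the set $N$ of nodes with a nonzero row in one of these two matrices satisfies

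$$|N|\le9(\operatorname{rk}L_1+\operatorname{rk}L_2)\le18\rho .$$

Call a node *plain* if its distance from $W\cup N$ is at least three. Degrees outside $W$ are at most four, so only $O(\rho)$ arcs have an end that is not plain.

*The structure at a plain node.* Call two nodes *linked* if they are joined by an odd number of arcs. For nodes $u,v\notin W\cup N$, the following hold.

(a) If $u$ and $v$ are linked, then $u$ has degree three. Otherwise, choosing $i$ with $v\notin T_i$, we would have $L_i(u,v)=1$.

(b) If $u\ne v$ are on the same side, an even number of nodes of degree three are linked to both. Modulo $2$ this number is $L_i(u,v)$, where $T_i$ lies on the other side.

Since $\rho\ge2$, we may assume that $m>12$. We claim that each plain node $v$ has exactly two neighbors, and at most two arcs to each of them.

If $v$ has degree four, then by (a) its arcs form two parallel pairs or four parallel arcs. The latter would give $m=4$. If $v$ has degree three and a single neighbor, (a) gives $m=3$.

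It remains to exclude that $v$ has degree three and distinct neighbors $u_1,u_2,u_3$. By (a), they have degree three. By (b), each pair $u_i,u_j$ is linked to a node $x_{ij}\ne v$ of degree three. These three nodes are distinct, for otherwise one of them and $v$ would violate (b).

This accounts for all arcs at the $u_i$. So the third arc at $x_{ij}$ goes to a node $z_{ij}\notin\{u_1,u_2,u_3\}$. Applying (b) to each pair of nodes $x_{ij}$ shows that $z_{12}=z_{13}=z_{23}$ and that this node has degree three. Thus $J$ is the cube and $m=12$, a contradiction. This proves the claim.

Now delete all arcs with an end that is not plain. Ignoring multiplicities, what remains consists of paths and cycles. A cycle can occur only if it is all of $J$, and then deleting at most two more arcs turns it into a path. The remaining cycle space is spanned by disjoint pairs of parallel arcs, so the rank is zero. $\square$

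### 4.3. Proof of Theorem 14

Let $r$ and $Z$ be as in Lemma 16. Lemma 15 gives $r=O(\nu\log(\nu+2))$. Apply Lemma 17 to $G-Z$, and remove $Z$ together with one end of each arc obtained. $\square$

## 5. Proofs of the main results

**Proof of Theorem 4.** Apply Theorem 14 and then Lemma 12. Every subgraph of the resulting graph has basic components, so Lemma 13 gives half-integrality. $\square$

**Proof of Theorem 1.** The union of $\nu$ disjoint $g$-odd cycles is binary and has $\tau-\tau^*=\nu/2$. Hence $\nu\le2\gamma_2$. Clearly $\gamma_2\le\gamma$. Since $\nu$ and $\gamma_2$ do not increase in subgraphs, it is enough to bound $\tau(G)-\tau^*(G)$.

Take $X$ from Theorem 4. Let $S$ consist of the facilities in $X$ and one neighbor of each customer in $X$. Obtain $G'$ from $G-X$ by removing the customers adjacent to $S$. The customers of $G'$ have kept all their arcs, so $\tau^*(G')\le\tau^*(G)$.

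Choose a half-integral point $(x,y)\in\Pi(G')$ attaining $\tau^*(G')$, and let $S'=\{v:y(v)=1\}$. Every customer of $G'$ not adjacent to $S'$ has two neighbors of value $\frac12$. These customers, with two such arcs each, form a binary subgraph $B$ with $\tau^*(B)\le\tau^*(G')-|S'|$. Therefore

$$\tau(G)\le|S|+|S'|+\tau(B)\le|X|+\tau^*(G)+\gamma_2(G).\qquad\square$$

**Proof of Corollary 2.** View a binary graph as a multigraph $F$ on the facilities, with one edge per customer. Covers become vertex covers, and $g$-odd cycles become odd cycles.

If $s$ nodes meet all odd cycles of $F$, then König's theorem gives $\tau\le\tau^*+s$. So the stated condition bounds $\gamma_2$ on $\mathcal G$, and Theorem 1 applies.

Conversely, suppose that $\tau-\tau^*\le q$ on $\mathcal G$, with $q$ an integer. Every subgraph $H$ of $F$ then has a vertex cover of size at most $|V(H)|/2+q$. By Theorem 7 we can take $s=f(2q)$. $\square$

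The logarithm in Theorem 4 is necessary.

**Lemma 18.** *There are bipartite graphs with arbitrarily large $\nu$ from which $\Omega(\nu\log\nu)$ nodes must be removed before the polytopes of all subgraphs are half-integral.*

**Proof.** For infinitely many $n$ there is a $40$-regular bipartite graph with $n$ nodes and girth $\Omega(\log n)$; take the bipartite double covers of the graphs of Erdős and Sachs [14]. It has $\nu=O(n/\log n)$.

After removing at most $n/4$ nodes, the average degree is at least $20$. By Mader's theorem [15], a graph of average degree at least $4q$ has a $q$-connected subgraph. So some customer $u$ and some facility $v$ are joined by five internally disjoint paths. Three of these have the same length modulo $4$. Let $H$ be their union.

Consider the face of $\Pi(H)$ on which all inequalities $x(\cdot,\cdot)\le y(\cdot)$ are tight. Along each path, the values of the facilities alternate between $y(v)$ and $1-y(v)$. The three neighbors of $u$ have the same value, which must be $\frac13$. So the face is a single point, and it is not half-integral.

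Thus more than $n/4=\Omega(\nu\log\nu)$ nodes must be removed. By Theorem 4, $\nu$ tends to infinity with $n$. $\square$

## 6. Solving the problems when $\nu$ is bounded

Here we prove Theorem 5. The $p$-center problem reduces to computing $\tau(G_t)$ for each arc cost $t$, so we only treat the UFLP.

Try node sets in order of increasing size until one leaves rank zero. By Theorem 14, this takes polynomial time for fixed $k$. Lemma 12 then gives a set $X$ of bounded size such that the components of $G-X$ are basic.

Enumerate which facilities of $X$ are open and, consistently with this, the assignments of the customers of $X$. A facility outside $X$ that is used by these assignments is paid for, and its cost is set to zero. Give each remaining customer a new private facility of cost zero. The arc to it costs as much as the cheapest arc from that customer to an open facility of $X$, or a prohibitive amount if there is none.

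Adding these pendant nodes keeps the components basic. We solve each component separately. If $K=\emptyset$, Theorem 6 applies. Otherwise there are two cases.

*Case 1: $K\subseteq V_1$.* Let $U$ be a component of $G-K$. For $I\subseteq\delta(U)$, let $\phi_U(I)$ be the cost of the arcs in $I$, plus the optimal cost of $U$ when their heads must be open. Theorem 6 lets us compute it by linear programming.

Build a graph whose nodes are those of $K$ and a node $s_U$ for each $U$.

- For each $e\in\delta(U)$ with tail $a$, add an edge $as_U$ of cost $\phi_U(\{e\})-\phi_U(\emptyset)$.
- If $\delta(U)$ has two distinct tails $a$ and $b$, add an edge $ab$ of cost $\phi_U(\delta(U))-\phi_U(\emptyset)$.

The edges created for one $U$ pairwise share a node. So the matchings that cover $K$ correspond to the assignments of the customers in $K$, with the same cost up to a constant. A cheapest one is found by Edmonds' algorithm [16].

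*Case 2: $K\subseteq V_2$.* The optimal cost of a component $U$ of $G-K$ is a function $\phi_U$ of the states of its neighbors in $K$. To compute it, give each arc of $\delta(U)$ its own copy of its head and use Theorem 6. If $U$ has one neighbor, $\phi_U$ is affine. If it has two neighbors $a$ and $b$, put

$$\beta=\phi_U(0,0)+\phi_U(1,1)-\phi_U(0,1)-\phi_U(1,0).$$

*Claim.* We have $\beta\le0$ if $U$ is even, and $\beta\ge0$ if $U$ is odd.

Consider the graph induced by $U\cup\{a,b\}$, with $a$ and $b$ free of cost.

If $U$ is even, identify $a$ and $b$. This creates no $g$-odd cycle. The midpoint of optimal solutions for the states $(0,1)$ and $(1,0)$ gives a point of the polytope of the new graph. By Theorem 6, it is a convex combination of solutions in the states $(0,0)$ and $(1,1)$, each state having total weight $\frac12$. Hence $\beta\le0$.

If $U$ is odd, add a customer $u$ joined to $a$ and $b$ at cost zero. Again there is no $g$-odd cycle. The midpoint of optimal solutions for $(0,0)$ and $(1,1)$ extends to a point of the face $x(u,a)=y(a)$, $x(u,b)=y(b)$. The integer points of this face are in the states $(0,1)$ and $(1,0)$, and the same argument gives $\beta\ge0$. This proves the claim.

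Thus, up to an affine function, $\phi_U$ equals $|\beta|(1-y(a)y(b))$ if $U$ is even, and $\beta(1-y(a))(1-y(b))$ if $U$ is odd. Join $a$ and $b$ by a path with two edges in the first case and three edges in the second. Give its inner nodes the weight $|\beta|$. Once the states of $a$ and $b$ are fixed, the cheapest way to cover this path costs the corresponding term plus a constant.

Add the affine parts to the opening costs of the nodes of $K$. We now have a minimum weight vertex cover problem. Disjoint odd cycles in its graph give disjoint $g$-odd cycles in $G$, so Theorem 8 solves it. $\square$

## 7. Concluding remarks

We have determined when the relaxation is within an additive constant of the right number of facilities. We have not characterized the graphs with $\gamma<1$, where no extra facility is ever needed. Two disjoint $g$-odd cycles are an obstruction. So is the binary graph obtained from $K_4$ by replacing its edges with paths of odd length. We do not know whether there are other minimal obstructions, nor whether Theorem 1 can be improved to $\gamma=O(\gamma_2)$.

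Our results concern the bipartite model. The relaxation of [4] for a general digraph $D$ is a face of $\Pi_p(G)$, where $G$ is obtained by splitting each node into a customer and an adjacent facility. The theorems then apply with the parameters of $G$. However, $\nu(G)$ can be much larger than the number of disjoint $g$-odd cycles of $D$, as a bidirected path shows. It would be interesting to prove Theorem 5 with that number in place of $\nu$.
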